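\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Xmp}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Alg}[Thm]{Algorithm}
\newtheorem{Pro}[Thm]{Problem}

\newcommand{\Prob}{\mathbf{P}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\disc}{disc}
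\DeclareMathOperator{\rad}{rad}

\title{Generic Identification of Binary-Valued\\
Hidden Markov Processes by Direct Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generic identification means recognizing hidden Markov processes, and
recovering their parameters, outside a lower-dimensional variety of
parameters. Sch\"onhuth showed that this is possible for binary-valued
processes on $d$ hidden states, given the probabilities of strings of
length at least $2d-1$. We give a short proof. The parameters are
expressed by a formula in three $d\times d$ matrices of string
probabilities. The formula proves uniqueness, and substituting its
value into the model decides membership. It applies wherever one
explicit polynomial does not vanish. Where the polynomial vanishes,
Tarski's procedure selects between the answers `Cannot decide' and
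`No'; the rest is elementary linear algebra.
\end{abstract}

\section{Introduction}
\label{sec.intro}

A hidden Markov process (HMP) is observed only through the letters
that its states emit. Whether these letters determine the mechanism
behind them has been studied since Blackwell and Koopmans
\cite{BK57}. We consider the following finite form of the question,
over the alphabet $\Sigma=\{0,1\}$ and without assuming stationarity.

\begin{Pro}[Finite Identification]
\label{pro.finite}
Given $d$ and a probability distribution $\Prob$ on $\Sigma^n$, find
the parameters of a HMP on $d$ hidden states that generates $\Prob$,
or report that there is none.
\end{Pro}

Let $\cH_{d,+}\subset\R^{d^2+d-1}$ be the set of stochastic
parametrizations on $d$ hidden states, and let $\f$ be the polynomial
map that sends parameters to the probabilities of strings of length
$n$; see Definition~\ref{d.model}. Sch\"onhuth's generic solution of
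Problem~\ref{pro.finite} is the following \cite[Theorem~1.3]{Sch14}.

\begin{Thm}
\label{t.main}
Let $|\Sigma|=2$ and $n\ge 2d-1$. There are an algebraic variety
$\cN_d\subset\R^{d^2+d-1}$ of dimension less than $d^2+d-1$ and an
algorithm whose answer to a probability distribution $\Prob$ on
$\Sigma^n$ is
\[
\begin{cases}
\text{`HMP on $d$ hidden states'}
  & \text{if }\Prob\in\f(\cH_{d,+}\setminus\cN_d),\\
\text{`Cannot decide'} & \text{if }\Prob\in\f(\cN_d),\\
\text{`No HMP on $d$ hidden states'} & \text{otherwise.}
\end{cases}
\]
The first answer comes with a parametrization of $\Prob$, and every
other parametrization of $\Prob$ arises from it by permuting the
hidden states.
\end{Thm}

As in \cite{Sch14}, algorithms compute exactly with real numbers and
may compute eigenvalues.

The proof in \cite{Sch14} passes through the larger class of finitary
processes. It compares the dimensions of two varieties, characterizes
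finitary distributions by rank conditions, constructs a finitary
parametrization and converts it into a hidden Markov one. Uniqueness
is taken from Baras and Finesso \cite{BF92}, whose proofs have to be
checked not to use stationarity.

Other approaches treat distributions that are known to come from a
HMP. Generic uniqueness goes back to Petrie \cite{Pet69}. Allman,
Matias and Rhodes \cite{AMR09} derive it, for stationary processes,
from Kruskal's theorem on tensor decompositions. Huang, Ge, Kakade and
Dahleh \cite{HGKD16} and Sharan, Kakade, Liang and Valiant
\cite{SKLV17} recover generic stationary HMPs, even from strings of
length $O(\log d)$. They decompose a tensor by two random projections
and two eigendecompositions, pair and rescale the eigenvectors, and
then take pseudo-inverses of Khatri--Rao products. For $d=2$, Critch
\cite{Cri13} gives inversion formulas and a complete membership test.

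Our starting point is an idea common to spectral methods: a quotient
of two matrices of probabilities has the emission probabilities as its
eigenvalues. It appears in Anderson's work on latent classes
\cite{And54}, and in Chang \cite{Cha96} and Mossel and Roch
\cite{MR06}. The version closest to ours, with the middle letter
summed out in the denominator, is that of Hsu, Kakade and Zhang
\cite[Appendix~C]{HKZ12}, who need $|\Sigma|\ge d$. The last step of
the algorithm in \cite{Sch14} is a diagonalization of the same kind.
Indexing rows and columns by strings is also standard, and our test
point with Vandermonde matrices is the one in
\cite[Example~3.9]{Sch14}; see also \cite{AMR09}.

\paragraph{Summary of Contributions.}
We show that three observations lead from this idea to
Theorem~\ref{t.main}.
\begin{itemize}
\item The exceptional set can be defined by one polynomial in the
  \emph{data}. Then all parametrizations of a non-exceptional
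  distribution are non-degenerate, so a formula for the parameters
  proves their uniqueness. No identifiability theorem and no tensor
  decomposition is needed.
\item The forward variables are the components of one observable
  vector in the eigenspaces of one observable matrix. Lagrange
  interpolation gives them with the correct scale, and all parameters
  follow at once.
\item Since there is only one candidate, membership is decided by
  substitution. No description of the image of $\f$ is needed, and
  hence no finitary processes, rank criteria or dimensions of fibers.
\end{itemize}
The algorithm in \cite{Sch14} never answers `Cannot decide'; it is
allowed to answer `No' wrongly on exceptional inputs. To obtain the
three cases exactly as stated, we label the exceptional inputs by
Tarski's procedure. This is its only use, and it is not needed for the
guarantee proved in \cite{Sch14}; see Remark~\ref{r.tarski}.

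\paragraph{Organization.}
Section~\ref{sec.models} defines the model and factors its Hankel
matrices. Section~\ref{sec.dim} defines $\cN_d$ and bounds its
dimension. Section~\ref{sec.algorithm} gives the algorithm, completes
the proof, and shows that the particular exceptional set of
\cite{Sch14} can be used as well. Section~\ref{sec.invariants} is a
supplement on the determinantal invariants of \cite{Sch14}, which our
proof does not use.

\paragraph{Notation.}
The empty string is $\epsilon$, the length of $v$ is $|v|$, and $0^i$
is the string of $i$ zeros. A prime denotes transposition, and $\one$
is the all-ones column vector. For any vector
$\Prob=(p(v))_{v\in\Sigma^n}$ and $|u|\le n$ we put
$p(u):=\sum_{w\in\Sigma^{n-|u|}}p(uw)$. Throughout, $n\ge 2d-1$.

\section{Models}
\label{sec.models}

\subsection{Hidden Markov Models}

\begin{Def}
\label{d.model}
A \emph{parametrization} on $d$ hidden states is a triple
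$\Theta=(M,e,\pi)$ with $M\in\R^{d\times d}$, $e,\pi\in\R^d$,
$M\one=\one$ and $\pi'\one=1$. These triples form an affine space,
which we identify with $\R^{d^2+d-1}$. Those with all entries in
$[0,1]$ are \emph{stochastic} and form $\cH_{d,+}$. We put
\[
O_0:=\diag(e),\qquad O_1:=\Id-O_0,\qquad T_a:=O_aM,\qquad
T_{a_1\dots a_m}:=T_{a_1}\cdots T_{a_m},
\]
with $T_\epsilon=\Id$, and define
$\f(\Theta):=(\pi'T_v\one)_{v\in\Sigma^n}$.
\end{Def}

In the stochastic case $M$ is the transition matrix, $\pi$ is the
initial distribution, and $e_s$ is the probability that state $s$
emits $0$. Permuting the hidden states preserves both $\cH_{d,+}$ and
the value of $\f$. Since $(T_0+T_1)\one=M\one=\one$, the marginals of
$\Prob=\f(\Theta)$ are
\begin{equation}
\label{eq.marginal}
p(u)=\pi'T_u\one\qquad\text{for all }|u|\le n.
\end{equation}

\subsection{Hankel Matrices}

\begin{Def}
\label{d.hankel}
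Let $v_i:=w_i:=0^{i-1}$ for $1\le i\le d$. To
$\Prob\in\R^{\Sigma^n}$ we attach the $d\times d$ matrices
\[
H:=[p(v_iw_j)],\qquad H_a:=[p(v_iaw_j)]\quad(a\in\Sigma),\qquad
K:=H_0+H_1,
\]
and we write $h$ for the first column of $H$.
\end{Def}

All strings that occur here have length at most $2d-1\le n$.

\begin{Xmp}
For $d=2$,
\[
H=\begin{pmatrix}p(\epsilon)&p(0)\\p(0)&p(00)\end{pmatrix},\quad
H_0=\begin{pmatrix}p(0)&p(00)\\p(00)&p(000)\end{pmatrix},\quad
K=\begin{pmatrix}p(\epsilon)&p(00)+p(10)\\
p(0)&p(000)+p(010)\end{pmatrix}.
\]
\end{Xmp}

\begin{Prop}
\label{p.factor}
Let $\Prob=\f(\Theta)$. Let $F$ be the matrix with rows $\pi'T_{v_i}$
and $B$ the matrix with columns $T_{w_j}\one$. Then
\begin{equation}
\label{eq.factor}
H=FB,\qquad H_0=FO_0MB,\qquad K=FMB,\qquad h=F\one.
\end{equation}
If $K$ is invertible, then so are $F$, $M$ and $H$, and
\begin{equation}
\label{eq.similar}
H_0K^{-1}=FO_0F^{-1},\qquad KH^{-1}=FMF^{-1}.
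\end{equation}
\end{Prop}

\begin{proof}
By \eqref{eq.marginal}, $H=FB$ and $H_a=FT_aB$. This gives
\eqref{eq.factor}, because $T_0+T_1=M$ and the first column of $B$ is
$\one$. If $K=FMB$ is invertible, then so are its three square
factors, and \eqref{eq.similar} follows by cancellation.
\end{proof}

\section{Dimension}
\label{sec.dim}

\begin{Def}
\label{d.regular}
A vector $\Prob\in\R^{\Sigma^n}$ is \emph{regular} if $K$ is
invertible and
\[
C:=H_0K^{-1}
\]
has $d$ distinct complex eigenvalues. We put
$\cN_d:=\{\Theta\in\R^{d^2+d-1}\mid\f(\Theta)\text{ is not regular}\}$.
\end{Def}

\begin{Lem}
\label{l.dim}
$\cN_d$ is an algebraic variety of dimension less than $d^2+d-1$.
\end{Lem}

\begin{proof}
Write $\disc X$ for the discriminant of the characteristic polynomial
of $X$, and $\adj K$ for the adjugate of $K$. For invertible $K$ we
have $H_0\adj K=(\det K)\,C$. Hence $\Prob$ is regular exactly when
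the polynomial
\[
\delta(\Prob):=\det K\cdot\disc(H_0\adj K)
\]
does not vanish. So $\cN_d$ is the zero set of the polynomial
$\delta\circ\f$, and it suffices to find one point outside it. Take
\begin{equation}
\label{eq.point}
M=\Id,\qquad \pi=\tfrac1d\one,\qquad e_1,\dots,e_d\text{ distinct}.
\end{equation}
Then $B=[e_s^{\,j-1}]_{s,j}$ is an invertible Vandermonde matrix and
$F=\frac1dB'$. Thus $K=FB$ is invertible, and by \eqref{eq.similar}
the eigenvalues of $C$ are $e_1,\dots,e_d$.
\end{proof}

\section{Algorithm}
\label{sec.algorithm}

\subsection{Inversion}

Let $\Prob$ be regular. Suppose that the eigenvalues of $C$ are real,
list them as $\hat e_1<\dots<\hat e_d$, and let
$\ell_s(x):=\prod_{t\ne s}(x-\hat e_t)/(\hat e_s-\hat e_t)$ be their
Lagrange polynomials. Put
\begin{equation}
\label{eq.candidate}
\hat F:=\bigl(\ell_1(C)h,\dots,\ell_d(C)h\bigr),\qquad
\hat M:=\hat F^{-1}KH^{-1}\hat F,\qquad
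\hat\pi':=\text{first row of }\hat F.
\end{equation}
We call $\hat\Theta:=(\hat M,\hat e,\hat\pi)$ the \emph{candidate} for
$\Prob$. It is undefined if $C$ has a non-real eigenvalue, or if $H$
or $\hat F$ is singular.

\begin{Lem}
\label{l.inversion}
If $\Prob=\f(\Theta)$ is regular, then its candidate is defined and
equals $\Theta$ up to a permutation of the hidden states.
\end{Lem}

\begin{proof}
By Proposition~\ref{p.factor}, $F$ and $H$ are invertible and
$C=FO_0F^{-1}$. So the eigenvalues of $C$ are the real numbers $e_s$,
and after permuting the states we have $e=\hat e$. Now
$\ell_s(O_0)\one$ is the $s$-th unit vector. Hence
\[
\ell_s(C)h=F\ell_s(O_0)F^{-1}\cdot F\one=F\ell_s(O_0)\one
\]
is the $s$-th column of $F$, that is, $\hat F=F$. Therefore $\hat M=M$
by \eqref{eq.similar}, and $\hat\pi=\pi$ because $v_1=\epsilon$.
\end{proof}

\subsection{Decision}

For the inputs that are not regular we use Tarski's theorem
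\cite{Tar51}. It states that, given a finite system of polynomial
equations and inequalities with rational coefficients in variables
$(x,y)$, one can compute a Boolean combination of polynomial sign
conditions on $x$ which holds for a real $x$ exactly when the system
has a real solution $y$. In particular, one can test whether
$\f(\Theta)=\Prob$ has a real solution $\Theta$.

\begin{Alg}
\label{a.identify}
\textsc{Identify}$(\Prob)$
\begin{enumerate}
\item If $\Prob$ is not regular, answer `Cannot decide' if
  $\f(\Theta)=\Prob$ has a real solution, and `No HMP on $d$ hidden
  states' if it has none.
\item If $\Prob$ is regular, compute \eqref{eq.candidate}. If
  $\hat\Theta$ is defined, lies in $\cH_{d,+}$ and satisfies
  $\f(\hat\Theta)=\Prob$, answer `HMP on $d$ hidden states' and return
  $\hat\Theta$. Otherwise answer `No HMP on $d$ hidden states'.
\end{enumerate}
\end{Alg}

\begin{proof}[Proof of Theorem~\ref{t.main}]
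Lemma~\ref{l.dim} gives the assertion about $\cN_d$.

If $\Prob$ is not regular, all its parametrizations lie in $\cN_d$.
So $\Prob\notin\f(\cH_{d,+}\setminus\cN_d)$, and $\Prob\in\f(\cN_d)$
exactly when it has a parametrization. Thus step~1 is correct.

If $\Prob$ is regular, none of its parametrizations lies in $\cN_d$.
So $\Prob\notin\f(\cN_d)$, and $\Prob\in\f(\cH_{d,+}\setminus\cN_d)$
exactly when it has a stochastic parametrization. By
Lemma~\ref{l.inversion}, this holds exactly when the candidate is one.
Thus step~2 is correct, and the same lemma gives uniqueness.
\end{proof}

\begin{Rem}
\label{r.tarski}
Tarski's theorem plays no part in the dimension bound, in uniqueness,
or in the treatment of any regular input. Without it, step~1 can
simply answer `Cannot decide'. The algorithm then makes no false
assertion, and its answer is unchanged on all regular inputs and on
all HMPs on $d$ hidden states. If step~1 always answers `No' instead,
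the algorithm errs only on $\f(\cN_d)$. Running this version for
$1,\dots,d$ states, with the exceptional set described next, gives the
guarantee of \cite[Theorem~7.1 and Lemma~7.3]{Sch14}.
\end{Rem}

\subsection{Note on the Exceptional Set}

Theorem~\ref{t.main} leaves the choice of $\cN_d$ open. The set
$\cN_d^*$ chosen in \cite[(5.6)]{Sch14} consists of those $\Theta$ for
which $M$ is singular, or two of the $e_s$ agree, or the infinite
matrix $[\pi'T_vT_w\one]_{v,w}$ has rank less than $d$.

\begin{Prop}
Theorem~\ref{t.main} also holds with $\cN_d^*$ in place of $\cN_d$.
\end{Prop}

\begin{proof}
Proposition~\ref{p.factor} and Lemma~\ref{l.inversion} use only that
the strings $v_i,w_j$ have length less than $d$ and that
$v_1=w_1=\epsilon$. Call each of the finitely many such choices a
\emph{frame}. We claim that $\Theta\notin\cN_d^*$ exactly when
$\f(\Theta)$ is regular for some frame.

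If $\f(\Theta)$ is regular for some frame, then
$\Theta\notin\cN_d^*$ by Proposition~\ref{p.factor}. Conversely, let
$\Theta\notin\cN_d^*$. The rank condition shows that the vectors
$\pi'T_v$ span a space of dimension $d$. The span of those with
$|v|\le k$ has dimension one for $k=0$, and it remains constant once
it fails to grow. So it has dimension $d$ for $k=d-1$. The same holds
for the vectors $T_w\one$. Extending $\pi'$ and $\one$ to bases gives
a frame with $F$ and $B$ invertible. For this frame $\f(\Theta)$ is
regular, by \eqref{eq.factor} and \eqref{eq.similar}.

Hence $\cN_d^*$ is the common zero set of the polynomials
$\delta\circ\f$ of all frames, and so a subvariety of $\cN_d$.
Algorithm~\ref{a.identify} and its proof now apply with `regular' read
as `regular for some frame', and with any such frame used in step~2.
\end{proof}

\section{Invariants}
\label{sec.invariants}

For completeness we also derive the ideal-theoretic result
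\cite[Theorem~6.10]{Sch14}, which we have bypassed. In this section
$\Sigma$ is any finite alphabet containing $0$ and $1$, scalars are
complex, and $\pi'\one=1$ is not required. Let $\cM_d$ be the affine
space of all $((T_a)_{a\in\Sigma},\pi)$ with $T_a\in\CC^{d\times d}$,
$\pi\in\CC^d$ and $\sum_aT_a\one=\one$. The map $\f$ is defined on
$\cM_d$ by the same formula as before. Let $\cH_d\subset\cM_d$ consist
of the points with $T_a=O_aM$, where the $O_a$ are diagonal and sum to
$\Id$.

Put $k:=\lfloor n/2\rfloor$, $l:=\lceil n/2\rceil$ and
$\cP_{i,j}:=[p(vw)]_{|v|\le i,\,|w|\le j}$. In the coordinate ring of
$\CC^{\Sigma^n}$, let $I$ be generated by the $(d+1)$-minors of
$\cP_{k,l}$ and $\cP_{l,k}$, and $J$ by the $d$-minors of
$\cP_{d-1,d-1}$.

\begin{Thm}[Sch\"onhuth]
The vanishing ideal of $\f(\cM_d)$ is $(\rad I):J$. For $|\Sigma|=2$
it is also the vanishing ideal of $\f(\cH_d)$.
\end{Thm}

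We use the realization of \cite[Lemma~6.12]{Sch14}, verified here by a
Schur complement. The splitting into eigenspaces from
Lemma~\ref{l.inversion} replaces the comparison of dimensions.

\begin{proof}
By the Nullstellensatz, $(\rad I):J$ is the vanishing ideal of
$Z:=V(I)\setminus V(J)$, where $V$ denotes the zero set. The
factorization $p(vw)=(\pi'T_v)(T_w\one)$ shows that
$\f(\cM_d)\subset V(I)$. The point \eqref{eq.point}, with $T_a=0$ for
any further letters, is mapped outside $V(J)$. So $\f$ maps a dense
subset of $\cM_d$ into $Z$. For the first assertion it remains to show
that $Z\subset\f(\cM_d)$.

Let $\Prob\in Z$. Choose an invertible $d\times d$ submatrix
$H=[p(v_iw_j)]$ of $\cP_{d-1,d-1}$, and put
$T_a:=H^{-1}[p(v_iaw_j)]$. Define rows $r(v):=(p(vw_j))_j$ and columns
$c(w):=H^{-1}(p(v_iw))_i$. If $(v,w)$ indexes an entry of $\cP_{k,l}$
or $\cP_{l,k}$, then bordering $H$ by row $v$ and column $w$ gives a
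singular matrix, so
\[
p(vw)=r(v)\,c(w).
\]
Since $d\le l$, we may substitute $aw_j$ for $w$, or $v_ia$ for $v$.
This gives $r(va)=r(v)T_a$ and $c(aw)=T_ac(w)$ for $|v|,|w|\le k$.
Hence $p(u)=r(\epsilon)T_uc(\epsilon)$ for $|u|=n$, and
$\sum_aT_ac(\epsilon)=\sum_ac(a)=c(\epsilon)$. As $\Prob\ne0$, we have
$c(\epsilon)\ne0$. A change of basis taking $c(\epsilon)$ to $\one$
shows that $\Prob\in\f(\cM_d)$.

Now let $|\Sigma|=2$. Consider the points of $\cM_d$ at which
$M:=T_0+T_1$ is invertible, $D:=T_0M^{-1}$ has distinct eigenvalues,
and $\one,D\one,\dots,D^{d-1}\one$ are linearly independent. They form
a Zariski open set, which contains \eqref{eq.point} and is therefore
dense. At such a point the components of $\one$ in the eigenspaces of
$D$ are all non-zero. They are thus the columns of an invertible
matrix $S$ with $S\one=\one$ and $S^{-1}DS$ diagonal. The point
$((S^{-1}T_aS)_a,S'\pi)$ lies in $\cH_d$ and has the same image. So a
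polynomial that vanishes on $\f(\cH_d)$ vanishes on $\f(\cM_d)$. The
converse holds because $\cH_d\subset\cM_d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMR09}
E.~S. Allman, C.~Matias and J.~A. Rhodes.
Identifiability of parameters in latent structure models with many
observed variables.
\emph{Ann. Statist.} 37 (2009), 3099--3132.

\bibitem{And54}
T.~W. Anderson.
On estimation of parameters in latent structure analysis.
\emph{Psychometrika} 19 (1954), 1--10.

\bibitem{BF92}
J.~S. Baras and L.~Finesso.
Consistent estimation of the order of hidden Markov chains.
In \emph{Stochastic Theory and Adaptive Control}, Springer, 1992.

\bibitem{BK57}
D.~Blackwell and L.~Koopmans.
On the identifiability problem for functions of finite Markov chains.
\emph{Ann. Math. Statist.} 28 (1957), 1011--1015.

\bibitem{Cha96}
J.~T. Chang.
Full reconstruction of Markov models on evolutionary trees:
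identifiability and consistency.
\emph{Math. Biosci.} 137 (1996), 51--73.

\bibitem{Cri13}
A.~Critch.
Binary hidden Markov models and varieties.
\emph{J. Algebr. Stat.} 4 (2013). arXiv:1206.0500.

\bibitem{HKZ12}
D.~Hsu, S.~M. Kakade and T.~Zhang.
A spectral algorithm for learning hidden Markov models.
\emph{J. Comput. System Sci.} 78 (2012), 1460--1480. arXiv:0811.4413.

\bibitem{HGKD16}
Q.~Huang, R.~Ge, S.~Kakade and M.~Dahleh.
Minimal realization problems for hidden Markov models.
\emph{IEEE Trans. Signal Process.} 64 (2016). arXiv:1411.3698.

\bibitem{MR06}
E.~Mossel and S.~Roch.
Learning nonsingular phylogenies and hidden Markov models.
\emph{Ann. Appl. Probab.} 16 (2006), 583--614.

\bibitem{Pet69}
T.~Petrie.
Probabilistic functions of finite state Markov chains.
\emph{Ann. Math. Statist.} 40 (1969), 97--115.

\bibitem{Sch14}
A.~Sch\"onhuth.
Generic identification of binary-valued hidden Markov processes.
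\emph{J. Algebr. Stat.} 5 (2014). arXiv:1101.3712.

\bibitem{SKLV17}
V.~Sharan, S.~Kakade, P.~Liang and G.~Valiant.
Learning overcomplete HMMs.
In \emph{Advances in Neural Information Processing Systems} 30, 2017.
arXiv:1711.02309.

\bibitem{Tar51}
A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}.
Second edition, University of California Press, 1951.

\end{thebibliography}

\end{document}
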